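# HOW CENTRAL CAN A DUAL BE? TIGHT HARDNESS THRESHOLDS FOR THE DUAL OPTIMAL CENTER

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

A degenerate linear program may have many optimal dual solutions, and column generation must choose one. Liang and Guo grade this choice by the *dual optimal central distance* (DOCD), the squared distance to the average of the vertices of the dual optimal polytope. We determine how small a DOCD can be guaranteed in polynomial time. If the polytope has diameter $\Delta$, every dual optimum has DOCD at most $\Delta^2$. We prove that, unless NP = RP, no polynomial-time algorithm guarantees $(1-\varepsilon)\Delta^2$ for any fixed $\varepsilon>0$. This holds for set covering with unit costs and at most three jobs per path, even if the output need not be dual feasible. For bipartite instances with at most two jobs per path, the threshold is $\Delta^2/4$: a classical midpoint rule attains it, and any smaller constant is NP-hard, already with costs in $\{1,2\}$. For bipartite instances with unit costs, a smaller constant is attainable in randomized polynomial time if and only if the counting problem #BIS has a fully polynomial randomized approximation scheme.

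**Keywords** Degeneracy · set covering · dual optimal central distance · vertex centroid · inapproximability

## 1 Introduction

Degeneracy first troubled linear programming as a threat to finite termination, which perturbation removed [Charnes, 1952]. Decomposition methods brought it back as a problem of choice. A degenerate master problem offers a whole polytope of optimal prices, and the prices chosen determine which columns are generated next. Computational experience favors central prices [Rousseau et al., 2007].

Liang and Guo [2026] make this preference quantitative. They call the average of the vertices of the dual optimal polytope the *dual optimal center*, and they score a dual solution by its squared distance to that point, the DOCD. Their Low-Granularity Model (LGM) selects, in the limit, the dual optimum of least norm. A weighted variant (WLGM) reaches the center when the direction of the center is supplied. When it is not, their Algorithm 1 averages one WLGM solution per constraint, and is offered as a polynomial-time approximation without an error bound.

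Two questions follow. First, how far from the center can these methods be? Second, how much better could any efficient method do? We measure the DOCD as a fraction of the squared diameter of the dual optimal polytope, so an arbitrary dual optimum achieves ratio 1. Table 1 answers the second question.

Table 1: Best constant ratio attainable in polynomial time

| Set covering instances | Threshold | Condition | Result |
|---|---|---|---|
| At most three jobs per path, unit costs | $1$ | NP ≠ RP | Theorem 1 |
| Bipartite, costs in $\{1,2\}$ or arbitrary | $1/4$ | P ≠ NP (NP ≠ RP for randomized rules) | Theorem 2 |
| Bipartite, unit costs, randomized rules | $1/4$ | #BIS has no FPRAS | Theorem 3 |
| Bipartite, unit costs, randomized rules | any positive constant | #BIS has an FPRAS | Theorem 3 |

As for the first question, the LGM and Algorithm 1 have worst-case ratio 1 even on bipartite instances (Proposition 5). Under the stated assumptions, their worst-case ratio can therefore be improved by a factor of exactly four on bipartite instances, and by no constant factor once paths may contain three jobs.

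Theorem 1 is the main result. By the theorem of Jung [1901], a set of diameter $\Delta$ lies in a ball of squared radius less than $\Delta^2/2$. A reduction that places the center near one of a known list of dual optima thus cannot prove a threshold above $1/2$. To reach 1, the shape of the polytope must itself be hidden. We construct a polytope with one long spike, whose direction encodes the unique solution of a formula, and place almost all vertices near its tip.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat three-job and bipartite instances, and Section 6 concludes. Proofs are collected in Section 7.

## 2 Literature review

Earlier work comes from two directions: dual stabilization and the complexity of polytopes.

On the stabilization side, du Merle et al. [1999] penalize dual values through bounded auxiliary variables, and Rousseau et al. [2007] average several extreme dual optima. For assignment problems, Shapley and Shubik [1971] showed that the dual optima form a lattice. The midpoint of its two extreme elements is the fair division point of Thompson [1981]. Our upper bound of $1/4$ is this classical construction; the matching lower bound is the new part.

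On the complexity side, Elbassioni and Tiwary [2012] proved that computing the vertex centroid is #P-hard. For *unbounded* polyhedra with vertices in $[0,1]^d$, they ruled out approximation within distance $d^{1/2-\delta}$ unless P = NP, and they left bounded polytopes open. Approximate vertex counting is NP-hard for general polytopes [Khachiyan, 2001], half-integral polytopes [Guo and Jerrum, 2023], and 0/1 polytopes [Guo and Jerrum, 2026]. For 0/1 polytopes defined by transposed network matrices, it is equivalent to #BIS, the problem of counting independent sets in bipartite graphs [Guo and Jerrum, 2023]. Brieden [2002] proved that maximizing the Euclidean norm over a polytope has no constant-factor approximation unless P = NP.

We borrow several techniques. Repeating a gadget until the desired configurations dominate a count goes back to Jerrum et al. [1986]. Reading vertex counts from a centroid, and amplifying error by repetition, both appear in Elbassioni and Tiwary [2012]. Our spike combines low-degree extensions [Babai et al., 1991], one round of the lifting of Lovász and Schrijver [1991], and unique satisfiability [Valiant and Vazirani, 1986].

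Taken together, the counting results suggest that the center is hard to approximate to some accuracy. They neither identify the threshold nor give NP-hardness for bipartite duals. Hardness of norm maximization is also insufficient by itself, because several distant maximizers would increase the diameter.

## 3 Central ratio for the set covering problem

### 3.1 Dual optimal center and central ratio

An instance of the Set Covering Model (SCM) consists of a set $J$ of jobs and an explicit list $P$ of paths $p\subseteq J$ with rational costs $c_p>0$. Every job lies in some path. The dual of the LP relaxation is

$$\max\Big\{\sum_{j\in J}\pi_j:\ \sum_{j\in p}\pi_j\le c_p\ \ \forall p\in P,\quad \pi\ge0\Big\}.$$

We omit the penalty for uncovered jobs, which has no effect when it exceeds every path cost. An instance is *bipartite* if $J$ splits into $J_1,J_2$ so that each path has at most one job from each part.

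Let $\mathcal D^*$ be the polytope of dual optima and $\Delta$ its Euclidean diameter. For a polytope $Q$, write $\operatorname{cen}(Q)$ for the average of its vertices. The dual optimal center is $\pi^*=\operatorname{cen}(\mathcal D^*)$, and the DOCD is $v(\pi)=\|\pi-\pi^*\|^2$.

**Definition 1 (Central Ratio).** *A* selection rule *maps each instance to a rational vector $\pi\in\mathbb R^J$. It has* central ratio $\rho$ *on a class if $v(\pi)\le\rho\Delta^2$ for every instance in the class. A randomized rule must meet this bound with probability at least $2/3$ on every instance.*

The output may lie outside $\mathcal D^*$, which only strengthens our lower bounds.

### 3.2 The relationship between polytopes and the SCM

Our constructions are easier to describe as polytopes than as lists of paths.

**Definition 2 (Elementary System).** *An* elementary system *consists of bounds $0\le x_i\le\beta_i$ with $\beta_i\in\{1,2\}$,* order constraints $x_i\le x_j$, *and* sum constraints $\sum_{i\in S}x_i=1$ *with $|S|\in\{2,3\}$. Sum constraints are permitted only when every $\beta_i$ equals 1.*

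The next proposition turns a selection rule into an estimator for any chosen coordinates of the center. A subscript $I$ denotes projection onto the coordinates in $I$ (proof in Appendix 7.1).

**Proposition 1.** *Let $Q\neq\emptyset$ be given by an elementary system, let $I$ be a set of coordinates, and fix $\delta>0$. One can build in polynomial time an SCM instance such that any $\pi$ with $v(\pi)\le\rho\Delta^2$ yields, in polynomial time, a vector $z$ with*

$$\|z-\operatorname{cen}(Q)_I\|^2\le\rho\big(\operatorname{diam}(Q_I)^2+\delta\big).$$

*Each path has at most three jobs, and each cost is one of the $\beta_i$. If there are no sum constraints, the instance is bipartite.*

Both NP-hardness constructions control vertex counts through the polygon

$$G_\beta(\tau)=\{(w,w'):\ 0\le w'\le w\le\beta,\ \ w\ge\tau\}.\tag{1}$$

For $\tau\le0$, it has the three vertices $(0,0),(\beta,0),(\beta,\beta)$. For $0<\tau<\beta$, it has four, since $(0,0)$ is replaced by $(\tau,0)$ and $(\tau,\tau)$.

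## 4 Theoretical limits with three jobs per path

We first build the spike, then move the center to its tip, and finally derive the lower bound.

### 4.1 A polytope with a hidden spike

Fix a constant $\eta\le1/16$ that is a power of $1/2$. Let $\varphi$ be a formula in conjunctive normal form with $N\ge4$ variables, each occurring in some clause, and with one to three literals per clause. Set

$$h=\lceil\sqrt{\log_2N}\,\rceil,\qquad t=\lceil\log_hN\rceil,$$

and choose a prime $q$ with $th/\eta\le q\le2th/\eta$. Since $t\le h^2$, we have $q=h^{O(1)}$. Hence both $q^t$ and $q^h$ are polynomial in $N$.

Add variables, forced to be false by unit clauses, until there are $h^t$ of them. Identify the variables with the grid $\{0,\dots,h-1\}^t$ inside $U=\mathbb F_q^t$. A *test* is a set $T\subseteq U$ together with a family $A_T$ of allowed maps $T\to\mathbb F_q$. We use two kinds:

1. Each axis-parallel line is a test. It allows the polynomials of degree less than $h$.
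2. The variables of each clause form a test. It allows the 0/1 assignments that satisfy the clause.

A *solution* is a map $F:U\to\mathbb F_q$ allowed by every test. Interpolating in one coordinate at a time shows that each assignment on the grid has exactly one extension passing all line tests. Solutions therefore correspond bijectively to satisfying assignments of $\varphi$.

Let $C$ be the cone of vectors $y=(y_{u,a})_{u\in U,a\in\mathbb F_q}$ for which there are weights $\mu_T(f)\ge0$ with

$$y_{u,a}=\sum_{f\in A_T:\,f(u)=a}\mu_T(f)\qquad\forall T,\ u\in T,\ a\in\mathbb F_q.\tag{2}$$

Because the lines connect $U$, the sum $\sum_ay_{u,a}$ does not depend on $u$. We call it the *mass* $|y|$. It also equals $\sum_f\mu_T(f)$ for every test. Write $y_u=(y_{u,a})_a$, let $\mathbb E_u$ denote the average over $U$, and put

$$\langle y,y'\rangle_U=\mathbb E_u\,[y_u\cdot y'_u],\qquad\|y\|_U^2=\langle y,y\rangle_U.$$

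In this cone, agreement on average forces agreement at every point (proof in Appendix 7.1).

**Proposition 2.** *(a) For all $y,y'\in C$ and $u\in U$, we have $y_u\cdot y'_u\ge\langle y,y'\rangle_U-\eta|y||y'|$.*

*(b) If $y\in C$ has mass 1 and a map $F$ satisfies $y_{u,F(u)}>3/4$ for all $u$, then $F$ is a solution.*

We now define a polytope $B$. Its variables are nonnegative. They consist of a vector $y$ and, for each pair $(u,a)$, a vector $Y^{u,a}$ together with weights that certify $Y^{u,a}\in C$ through (2). The remaining constraints are

$$\sum_ay_{u,a}=1,\qquad Y^{u,a}_{u',b}=Y^{u',b}_{u,a},\qquad Y^{u,a}_{u,b}=\begin{cases}y_{u,a},&b=a,\\0,&b\ne a,\end{cases}\tag{3}$$

for all $u,u',a,b$. The system has polynomial size. By (3), $|Y^{u,a}|=y_{u,a}$, so all variables are at most 1. By symmetry, $y=\sum_bY^{u',b}$ for any $u'$, so $y\in C$.

Let $F$ be a solution and $\chi$ the indicator vector of its graph. Set $y=\chi$ and $Y^{u,a}=\chi_{u,a}\,\chi$, with weight $\chi_{u,a}$ on the restriction of $F$ to each test. This is a 0/1 point of $B$, and hence a vertex. It has $\|\chi\|_U=1$. In contrast, $B$ is thin in the coordinates that no solution uses (proof in Appendix 7.1).

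**Proposition 3.** *Call $(u,a)$* unused *if no solution has $F(u)=a$. Every point of $B$ satisfies*

$$\mathbb E_u\sum_{a:\,(u,a)\text{ unused}}y_{u,a}^2\le8\eta.$$

*In particular, if $\varphi$ is unsatisfiable, then $\|y\|_U^2\le8\eta$ throughout $B$. If $\varphi$ is uniquely satisfiable, then $\|y-y'\|_U^2\le1+16\eta$ for any two points of $B$.*

### 4.2 Moving the center to the tip

Let $d$ be the number of variables of $B$, and put $L=4d+3\log_2(1/\eta)$. For each $(u,a)$, add $L$ new pairs of variables, each constrained by

$$(w,w')\in G_1\big(y_{u,a}-1+\eta\big).\tag{4}$$

Call the resulting polytope $B'$. Each of these polygons gains a vertex when $y_{u,a}$ exceeds $1-\eta$, and this moves the center (proof in Appendix 7.1).

**Proposition 4.** *(a) If $\varphi$ is uniquely satisfiable, the $y$-part $\bar y$ of $\operatorname{cen}(B')$ satisfies $\|\bar y-\chi\|_U\le3\eta$.*

*(b) After adding variables that are affine functions of the existing ones, $B'$ is described by an elementary system with all $\beta_i=1$. This system can be built in polynomial time.*

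### 4.3 The threshold for general instances

In the uniquely satisfiable case, a vector at distance noticeably less than 1 from the tip $\chi$ must correlate with it. Using that vector as an objective over $B$ then reveals a point of large norm, which cannot exist if $\varphi$ is unsatisfiable. This gives the main theorem (proof in Appendix 7.1).

**Theorem 1.** *Fix $0<\varepsilon<1$. Unless NP = RP, no polynomial-time selection rule, deterministic or randomized, has central ratio $1-\varepsilon$ on SCM instances with unit costs and at most three jobs per path.*

The theorem covers any polynomial-time scheme for choosing probe costs or WLGM weights, adaptively or not, and for combining the resulting duals. No such scheme has a better worst-case constant than returning an arbitrary dual optimum.

## 5 Bipartite instances

Bipartite instances have totally unimodular constraint matrices and are the covering form of the assignment problem. Here the LGM can be improved, and we determine by how much.

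### 5.1 The central ratio of the LGM

We take the methods of Liang and Guo [2026] in the limiting forms used in their analysis. The LGM returns the point $\pi^\circ$ of least norm in $\mathcal D^*$. The WLGM with weights $\omega>0$ minimizes $\sum_i\pi_i^2/\omega_i$ over $\mathcal D^*$. Algorithm 1 returns the average $\hat\pi$, over $j\in J$, of the WLGM solutions for $\omega=\xi\mathbf 1+(1-\xi|J|)\mathbf e_j$, where $0<\xi\le1/|J|$.

Algorithm 1 turns out to stay close to the LGM solution, however large the polytope is (proof in Appendix 7.1).

**Proposition 5.** *Every SCM instance satisfies $\|\hat\pi-\pi^\circ\|\le\max_pc_p$. Moreover, there are bipartite instances with costs in $\{1,2\}$ along which both $v(\pi^\circ)/\Delta^2$ and $v(\hat\pi)/\Delta^2$ tend to 1.*

### 5.2 The midpoint rule and its optimality

For $i=1,2$, let $\pi^{(i)}$ maximize $\sum_{j\in J_i}\pi_j$ over $\mathcal D^*$. The *midpoint rule* returns $(\pi^{(1)}+\pi^{(2)})/2$. It requires two additional linear programs, and its ratio is the best possible (proof in Appendix 7.1).

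**Theorem 2.** *(a) The midpoint rule has central ratio $1/4$ on bipartite instances.*

*(b) Fix $\rho<1/4$. Unless P = NP, no deterministic polynomial-time rule has central ratio $\rho$ on bipartite instances with costs in $\{1,2\}$. Unless NP = RP, no randomized one does.*

The same construction has two consequences for polytopes given by inequalities (proof in Appendix 7.1).

**Corollary 1.** *(a) For fixed $0<\varepsilon<1/2$, it is NP-hard to find a point within distance $(1/2-\varepsilon)\sqrt d$ of the vertex centroid of a polytope contained in $[0,1]^d$.*

*(b) It is NP-hard to approximate, within a factor of 2, the number of vertices of a polytope defined by order constraints and bounds $0\le x_i\le\beta_i\in\{1,2\}$.*

Part (a) covers the bounded case left open by Elbassioni and Tiwary [2012]. Its constant is optimal, as the center of the cube shows. In part (b) the matrix is totally unimodular, but the vertices lie in $\{0,1,2\}^d$. It therefore does not settle the totally unimodular 0/1 case raised by Guo and Jerrum [2026].

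### 5.3 Unit costs

With a single cost, the approximability of the center is exactly that of #BIS. Below, FPRAS stands for fully polynomial randomized approximation scheme (proof in Appendix 7.1).

**Theorem 3.** *For bipartite instances with unit costs, the following are equivalent:*

1. *Some randomized polynomial-time rule has a constant central ratio $\rho<1/4$.*
2. *#BIS has an FPRAS.*
3. *For every $\rho>0$, some randomized polynomial-time rule has central ratio $\rho$.*

## 6 Conclusion

Unless NP = RP, the best constant central ratio attainable in polynomial time is 1 for set covering with three jobs per path, and $1/4$ for bipartite instances. The threshold for nonbipartite instances with two jobs per path lies between these values, and we leave it open.

These are worst-case results. They do not dispute the speedups reported for the LGM, or the recovery of the center when its direction is known. They show that knowing this direction is a strong computational assumption. The difficulty comes from weighting all vertices equally: the center of mass, in contrast, can be approximated by random sampling [Bertsimas and Vempala, 2004].

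## 7 Proofs of Statements and Additional Material

### 7.1 Proof of statements

**Proof of Proposition 1.** We first describe a basic construction.

- For each variable, create jobs $i^+,i^-$ and the path $\{i^+,i^-\}$ of cost $\beta_i$.
- For each constraint $x_i\le x_j$, add the path $\{i^+,j^-\}$ of cost $\beta_j$.
- For each sum constraint $S$, create new jobs $i^S$ for $i\in S$. Add the unit-cost paths $\{i^S:i\in S\}$, $\{i^+:i\in S\}$, and $\{i^S,i^-\}$ for each $i\in S$.

The paths $\{i^+,i^-\}$ and $\{i^S:i\in S\}$ partition the jobs. Their total cost therefore bounds the dual objective, with equality exactly when all of them are tight.

Suppose they are tight, and write $x_i=\pi_{i^+}$, so that $\pi_{i^-}=\beta_i-x_i$. The path $\{i^+,j^-\}$ then says $x_i\le x_j$. The paths of a sum constraint say

$$\sum_{i\in S}\pi_{i^S}=1,\qquad\sum_{i\in S}x_i\le1,\qquad\pi_{i^S}\le x_i\quad(i\in S).$$

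These conditions are equivalent to $\pi_{i^S}=x_i$ and $\sum_{i\in S}x_i=1$. Since $Q\ne\emptyset$, the bound is attained, and $\pi\mapsto x$ is an affine bijection from $\mathcal D^*$ onto $Q$. It maps vertices to vertices, and hence center to center. Without sum constraints, the signs give a bipartition.

Let $n_0$ be the number of jobs in this instance, and put $R=\lceil2n_0/\delta\rceil$. Add to the system $R$ copies of each variable in $I$, each tied to its original by two order constraints. Apply the basic construction to the enlarged system. All prices lie in $[0,2]$, so

$$\Delta^2\le2R\operatorname{diam}(Q_I)^2+4n_0.$$

Each of the $R$ blocks of copies gives two estimates of $\operatorname{cen}(Q)_I$, namely $(\pi_{i^+})_i$ and $(\beta_i-\pi_{i^-})_i$. The squared errors of these $2R$ estimates sum to at most $v(\pi)$. By convexity, their average $z$ has squared error at most

$$\frac{v(\pi)}{2R}\le\rho\big(\operatorname{diam}(Q_I)^2+\delta\big).\qquad\square$$

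**Proof of Proposition 2.** (a) Put $k(u)=y_u\cdot y'_u$. Fix an axis-parallel line $\ell$, let $\mu,\mu'$ be the weights of $y,y'$ on it, and set $s=\sum_f\mu(f)\mu'(f)$. For $u\in\ell$,

$$k(u)=\sum_{f,f':\,f(u)=f'(u)}\mu(f)\mu'(f')\ge s.$$

Distinct polynomials of degree less than $h$ agree at fewer than $h$ points. Hence

$$\frac1q\sum_{u\in\ell}k(u)\le s+\frac hq|y||y'|.\tag{A.1}$$

Let $E_i$ be the operator that averages a function on $U$ over the $i$-th coordinate. The two inequalities give $k\ge E_ik-\frac hq|y||y'|$ at every point and for every $i$. Averaging preserves pointwise inequalities and constants. Applying this for $i=1,\dots,t$ yields

$$k\ge E_1\cdots E_tk-\frac{th}q|y||y'|\ge\langle y,y'\rangle_U-\eta|y||y'|.$$

(b) Take $y'=y$. Then $k(u)>9/16$ everywhere, so (A.1) gives $\sum_f\mu(f)^2>1/2$ on each line. The weights sum to 1, so some $f$ has $\mu(f)>1/2$. Thus $y_{u,f(u)}>1/2$ along the line, which forces $f(u)=F(u)$. So $F$ passes every line test.

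In a clause test, the maps that differ from $F$ at a given point have total weight less than $1/4$. There are at most three points, so some allowed map agrees with $F$ at all of them. $\square$

**Proof of Proposition 3.** Fix $u'$ and $b\ne b'$. By (3), the blocks of $Y^{u',b}$ and $Y^{u',b'}$ at the point $u'$ have disjoint supports. Proposition 2(a), applied at $u'$, gives

$$\langle Y^{u',b},Y^{u',b'}\rangle_U\le\eta\,y_{u',b}\,y_{u',b'}.$$

Sum over ordered pairs $b\ne b'$, average over $u'$, and use the symmetry in (3):

$$\mathbb E_u\sum_a\mathbb E_{u'}\sum_{b\ne b'}Y^{u,a}_{u',b}\,Y^{u,a}_{u',b'}\le\eta.$$

Since $\sum_bY^{u,a}_{u',b}=y_{u,a}$, this reads

$$\mathbb E_u\sum_a\Big(y_{u,a}^2-\|Y^{u,a}\|_U^2\Big)\le\eta,\tag{A.2}$$

and every summand is nonnegative.

Suppose that $\|Y^{u,a}\|_U^2>\frac78y_{u,a}^2$. Then $y_{u,a}>0$, and $z=Y^{u,a}/y_{u,a}$ lies in $C$ and has mass 1. By Proposition 2(a), for every $u'$,

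$$\max_bz_{u',b}\ge z_{u'}\cdot z_{u'}>\tfrac78-\eta>\tfrac34.$$

By Proposition 2(b), the maximizing values form a solution $F$. Since $z_{u,a}=1$, it has $F(u)=a$.

Consequently, the summand of every unused pair in (A.2) is at least $y_{u,a}^2/8$. This proves the main inequality.

If $\varphi$ is unsatisfiable, all pairs are unused. If it is uniquely satisfiable, each $u$ has exactly one used pair, on which $(y_{u,a}-y'_{u,a})^2\le1$. On the unused pairs, nonnegativity gives $(y_{u,a}-y'_{u,a})^2\le y_{u,a}^2+(y'_{u,a})^2$. Summing gives the bound $1+16\eta$. $\square$

**Proof of Proposition 4.** (a) For a point $x\in B$, let $\sigma(x)=\{(u,a):y_{u,a}>1-\eta\}$. Each $u$ occurs in at most one such pair, so $|\sigma(x)|\le|U|$. The fiber of $B'$ over $x$ is a product of polygons with

$$3^{Lq|U|}(4/3)^{L|\sigma(x)|}\tag{A.3}$$

vertices. Every vertex of $B'$ is a vertex of its fiber.

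*At most $3^d$ points of $B$ lie below vertices of $B'$.* Take a vertex of $B'$ over $x$. Let $B_x$ be the part of $B$ where $y_{u,a}\ge1-\eta$ for the pairs in $\sigma(x)$, and $y_{u,a}\le1-\eta$ for all other pairs. By the vertex lists following (1), the chosen vertex of each polygon extends to an affine function on $B_x$ that satisfies (4) throughout $B_x$. A segment in $B_x$ with midpoint $x$ would thus lift to a segment in $B'$ with our vertex as its midpoint. Hence $x$ is a vertex of $B_x$. It is therefore determined by the equations of $B$, its zero coordinates, and its $y$-coordinates equal to $1-\eta$. This leaves at most $3^d$ possibilities.

*Almost all vertices have $|\sigma|=|U|$.* The solution $F$ gives a vertex of $B$ with $|\sigma|=|U|$. Its fiber is a face of $B'$, so all vertices of that fiber are vertices of $B'$. By (A.3), the fraction of vertices of $B'$ with $|\sigma|<|U|$ is at most $3^d(3/4)^L$. This is at most $\eta$, because $(3/4)^4<1/3$ and $(3/4)^3<1/2$.

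Whenever $|\sigma|=|U|$, Proposition 2(b) and uniqueness show that $\sigma$ is the graph of $F$. Hence $\bar y_{u,F(u)}\ge(1-\eta)^2\ge1-2\eta$ for all $u$. Each $\bar y_u$ is a probability vector, so $\|\bar y-\chi\|_U^2\le2(2\eta)^2\le9\eta^2$.

(b) Elementary constraints implement the following operations, with copies inserted whenever a variable would be repeated:

- A copy of a variable is defined by two order constraints.
- The complement $x'=1-x$ is defined by $x+x'=1$.
- A sum $x+x'\le1$ is the complement of a new variable $x''$ with $x+x'+x''=1$.
- The half of $x$ is defined by two equal variables whose sum is set equal to $x$.

Two equal variables summing to 1 give the constant $1/2$. The operations then give the constants $0$, $1$, and $\eta/2$.

Each equation in (2) and (3) equates a sum of variables, which is at most 1 on $B$, with a variable or with 0 or 1. Form the sum by successive additions, and impose equality by two order constraints. In (4), $w'\le w$ is an order constraint, and the remaining inequality is

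$$\eta/2\le w/2+(1-y_{u,a})/2.$$

This is an order constraint between two constructible quantities. All new variables are affine functions of the old ones and lie in $[0,1]$ on $B'$. The new system thus describes an affinely isomorphic copy of $B'$. $\square$

**Proof of Theorem 1.** We use the theorem of Valiant and Vazirani [1986], combined with the standard parsimonious reduction to 3-CNF, in the following form. If a randomized polynomial-time algorithm rejects every unsatisfiable 3-CNF formula, and accepts every uniquely satisfiable one with probability at least $2/3$, then NP = RP.

Suppose a rule has ratio $1-\varepsilon$, where we may assume that $\varepsilon$ is rational. Fix a power of $1/2$ with $\eta\le\varepsilon/100$. Given $\varphi$, build $B$, and reject if it is empty. Otherwise, apply Proposition 1 to the system of Proposition 4(b), with $I$ the $y$-coordinates and $\delta=\eta$. The resulting instance has unit costs and at most three jobs per path. Run the rule, compute $z$, and accept exactly when

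$$\max_B\ \big(2\langle z,y\rangle_U-\|z\|_U^2\big)\ge\varepsilon/2.\tag{A.4}$$

As $z$ is fixed, this maximization is a linear program of polynomial size.

The expression in (A.4) equals $\|y\|_U^2-\|y-z\|_U^2$. If $\varphi$ is unsatisfiable, Proposition 3 bounds it by $8\eta<\varepsilon/2$ for every $z$. So we always reject.

If $\varphi$ is uniquely satisfiable and the rule succeeds, Propositions 1 and 3 give

$$\|z-\bar y\|_U^2\le(1-\varepsilon)(1+17\eta)\le1-\varepsilon+17\eta\le1.$$

By Proposition 4(a) and the triangle inequality,

$$\|z-\chi\|_U^2\le1-\varepsilon+17\eta+6\eta+9\eta^2\le1-\varepsilon/2.$$

Since $\|\chi\|_U=1$, the point of $B$ with $y=\chi$ satisfies (A.4). So we accept with probability at least $2/3$. $\square$

**Proof of Proposition 5.** After multiplication by $\xi$, the $j$-th WLGM objective is $\|\pi\|^2-\lambda\pi_j^2$ for some $0\le\lambda<1$. Let $\pi^j$ be its minimizer. Since $\pi^\circ$ is the projection of the origin onto $\mathcal D^*$,

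$$\|\pi^j-\pi^\circ\|^2\le\|\pi^j\|^2-\|\pi^\circ\|^2\le\lambda(\pi^j_j)^2\le\big(\max_pc_p\big)^2.$$

The middle inequality compares the objective values of $\pi^j$ and $\pi^\circ$. Averaging over $j$ proves the first claim. Example B.1 proves the second. $\square$

**Proof of Theorem 2.** (a) We recall the lattice argument. Given $\pi,\pi'\in\mathcal D^*$, form one vector by taking coordinatewise maxima on $J_1$ and minima on $J_2$, and another by doing the opposite. Both are dual feasible. Their sum is $\pi+\pi'$, so both are optimal.

Apply this with $\pi'=\pi^{(1)}$. The maximality of $\pi^{(1)}$ gives $\pi^{(1)}\ge\pi$ on $J_1$. Equality of objective values then gives $\pi^{(1)}\le\pi$ on $J_2$. The reverse inequalities hold for $\pi^{(2)}$. Thus $\mathcal D^*$ lies in the box with opposite corners $\pi^{(1)}$ and $\pi^{(2)}$, whose diagonal has length $\Delta$. The midpoint is within $\Delta/2$ of every point of this box, including $\pi^*$.

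(b) *Part 1: A rule compares vertex counts.* Choose $\delta>0$ and an integer $\kappa\ge2$ such that

$$\sqrt{\rho(1+\delta)}+2^{-\kappa}<1/2.$$

Let $Q$ be given by an elementary system without sum constraints, and let $s$ be a variable with upper bound 1. Order constraints and bounds form a totally unimodular system, so all vertices are integral. If $V_i$ of them have $s=i$, then $\operatorname{cen}(Q)_s=V_1/(V_0+V_1)$. Proposition 1 with $I=\{s\}$ gives a number $z$ within $\sqrt{\rho(1+\delta)}$ of this value. Therefore

$$V_1\ge2^\kappa V_0\ \Rightarrow\ z>\tfrac12,\qquad V_0\ge2^\kappa V_1\ \Rightarrow\ z<\tfrac12.\tag{A.5}$$

*Part 2: Reduction from vertex cover.* Take a graph with $N$ nodes, $m$ edges, and minimum vertex cover size $k^*$. It is NP-hard to decide whether $k^*\le k$, and we may assume $0\le k<m$. Put $L=2(N+\kappa)$, and define $Q$ by the following variables:

- a variable $s\in[0,1]$, and $r$ variables in $[s,1]$, with $r$ chosen below;
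- for each node $i$, a variable $x_i\in[0,s]$ and $L$ variables in $[x_i,1]$;
- for each edge $ij$, $3L$ pairs $(w,w')$ with $0\le w'\le w\le2$, $x_i\le w$, and $x_j\le w$.

This system uses only order constraints and bounds in $\{1,2\}$. Fixing $(s,x)$ at a feasible 0/1 vector gives a face of $Q$, and every vertex lies in exactly one such face. The face is a product of intervals and polygons $G_2(\max\{x_i,x_j\})$.

For $x\in\{0,1\}^N$, let $\|x\|_1$ be the number of chosen nodes and $\nu(x)$ the number of uncovered edges. The node and edge gadgets together contribute

$$W(x)=W_*\,2^{-L\|x\|_1}(27/64)^{L\nu(x)},\qquad W_*=2^{LN}4^{3Lm},$$

vertices. Hence $V_1=\sum_xW(x)$ and $V_0=2^rW(0)$.

We have $27/64<1/2$ and $\|x\|_1+\nu(x)\ge k^*$. So $W(x)\le W_*2^{-Lk^*}$, with equality at a minimum cover. This gives

$$W_*2^{-Lk^*}\le V_1\le2^NW_*2^{-Lk^*}.\tag{A.6}$$

Let $\Theta=W_*2^{-L(k+1/2)}$. Since $k<m$, we have $W(0)<\Theta$. Choose the least $r$ with $2^rW(0)\ge\Theta$. Then $r=O(Lm)$ and $\Theta\le V_0<2\Theta$.

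If $k^*\le k$, then $V_1/V_0\ge2^{L/2-1}\ge2^\kappa$. If $k^*\ge k+1$, then $V_1/V_0\le2^{N-L/2}=2^{-\kappa}$. By (A.5), the rule decides vertex cover. For a randomized rule this gives NP ⊆ BPP, which implies NP = RP. $\square$

**Proof of Corollary 1.** (a) Use the polytope just constructed, with $2^{-\kappa}<\varepsilon/2$, and let $d_0$ be its number of variables. Rescale the coordinates $w,w'$ by $1/2$. Add $R=\lceil d_0/\varepsilon\rceil$ copies of $s$, so that $d=d_0+R$. Given a point within the stated distance of the center, the average of its $R$ new coordinates estimates $\operatorname{cen}(Q)_s$ within

$$(1/2-\varepsilon)\sqrt{1+\varepsilon}\le1/2-\varepsilon/2.$$

Comparing this average with $1/2$ decides whether $k^*\le k$.

(b) The face $s=1$ is a polytope of the stated form with $V_1$ vertices. Since $L>N+2$, (A.6) shows that an estimate of $V_1$ within a factor of 2 determines $k^*$. $\square$

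**Proof of Theorem 3.** We use two published results. Counting the down-sets of a poset has an FPRAS if and only if #BIS does [Dyer et al., 2004]. The same is true of counting the vertices of a 0/1 polytope whose constraint matrix is the transpose of a network matrix [Guo and Jerrum, 2023, Theorem 7].

*(1) implies (2).* Take a poset with $N$ elements and $Z$ down-sets. Its order constraints define a polytope in $[0,1]^N$ with exactly $Z$ vertices. Take $k$ independent copies of this polytope. Require all their coordinates to be at most a new variable $s\in[0,1]$, and add $r$ variables in $[s,1]$. Then $V_1=Z^k$ and $V_0=2^r$, and the instance from Proposition 1 is bipartite with unit costs.

Run the comparison (A.5) for $r=0,\dots,kN+\kappa$. By taking majorities of repeated runs, we ensure that all answers respect (A.5) with probability at least $3/4$. Let $r^*$ be the first $r$ whose answer is $z\le1/2$. It exists because $Z\le2^N$. The answers at $r^*$ and $r^*-1$ give

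$$2^{r^*-1-\kappa}<Z^k<2^{r^*+\kappa},$$

where the left inequality is trivial if $r^*=0$. Thus $2^{r^*/k}$ approximates $Z$ within a factor of $2^{(\kappa+1)/k}$, in time polynomial in $N$ and $k$. This is an FPRAS.

*(2) implies (3).* The dual feasible region is the independent set polytope of a bipartite graph. By complementary slackness, $\mathcal D^*$ is obtained by turning a computable set of its inequalities into equations. Hence $\mathcal D^*$ and its nonempty faces $\{\pi_j=1\}$ are 0/1 polytopes defined by transposed network matrices [Guo and Jerrum, 2023, Lemma 5 and Example 6]. Empty faces are detected by linear programming.

Each $\pi_j^*$ is the ratio of two such vertex counts. We can therefore estimate all of them within $\sqrt{\rho/|J|}$, with probability at least $2/3$, which gives $v(\pi)\le\rho$. If $\mathcal D^*$ has at least two vertices, then $\Delta\ge1$ and this suffices. Otherwise, linear programming detects that $\mathcal D^*$ is a single point and finds it.

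*(3) implies (1)* is immediate. $\square$

### 7.2 Supplementary example

**Example B.1.** Let $R=r^2$. Take $R$ variables in $[0,2]$, tied by order constraints to a common value $s$. Take also variables $g_1,\dots,g_r\in[0,1]$ with $s\le g_i$. The basic construction in the proof of Proposition 1 gives a bipartite instance with costs in $\{1,2\}$, whose dual optimal polytope is $\{(x,\beta-x):x\in Q\}$.

The polytope $Q$ lies in the unit cube and contains both $\mathbf 0$ and $\mathbf 1$. Hence $\Delta^2=2(R+r)$. It has $2^r$ vertices with $s=0$ and one with $s=1$, so its center has $s=1/(2^r+1)$.

Minimizing the norm of $(x,\beta-x)$ amounts to minimizing

$$\|x-\beta/2\|^2=R(1-s)^2+\sum_{i=1}^r(g_i-\tfrac12)^2.$$

The point $\mathbf 1$ has value $r/4$, so the LGM solution has $s\ge1-1/(2\sqrt r)$. Therefore

$$\frac{v(\pi^\circ)}{\Delta^2}\ge\frac{R}{R+r}\Big(1-\frac1{2\sqrt r}-\frac1{2^r+1}\Big)^2\longrightarrow1\qquad(r\to\infty).$$

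Since $\|\hat\pi-\pi^\circ\|\le2$ and $\Delta\to\infty$, the same limit holds for Algorithm 1, for any choice of $\xi$.
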